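# Conical Certificates, the Numbers of Cones Needed for a Concave Program and for Its Reverse Convex Dual, and Applications

Claude

*Autonomous unpublished manuscript*

Thach's quasiconjugate pairs a quasiconvex maximization over a convex set with a reverse convex program of opposite optimal value. We compare the least numbers of simplicial cones with which a bound on this value can be certified in the two programs. The dimension $n$ is fixed, the feasible set is compact with the origin in its interior, and the objective is continuous with bounded sublevel sets. For a strictly convex polynomial objective, the two numbers agree up to a factor depending only on $n$ and the degree. If the feasible set or the relevant sublevel set is given by a fixed number $k\ge1$ of second-order cone constraints, strict at the origin, and a fixed number of linear inequalities, then each number is at most a constant times the $k$th power of the other. For $k\ge2$ and $n\ge 3k-1$ the exponent $k$ is attained. In particular, the worst-case exponent over all programs grows linearly with $n$.

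## 1. Introduction

Maximizing a quasiconvex function over a convex set is called a concave program. Minimizing one outside a convex set is called a reverse convex program. Thach [18] set up a symmetric correspondence without duality gap between the two classes. He concluded that they are equally difficult, and observed that a particular problem may nevertheless be easier to treat through its dual. This leaves a quantitative question: *in a fixed dimension, how much can be gained or lost by passing to the dual?*

The question has a precise meaning because one method applies to both problems. The conical algorithm, introduced by Tuy [20] and developed in many later works (see, e.g., Thoai and Tuy [19], Horst and Tuy [13], Meyer [14]), covers the space by simplicial cones and deletes each of them by a convex subproblem. The deleted cones prove a bound on the optimal value. Let $N$ and $N^*$ be the least numbers of cones in such a proof for a concave program and for its dual. To our knowledge these numbers have not been compared before.

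We show that the comparison is governed by the number of curved constraints. Under the standing assumptions of Section 2, suppose that the feasible set, or the sublevel set of the objective, is described by a fixed number of linear inequalities and by $k\ge1$ constraints of a kind we call round. These include second-order cone constraints and strictly convex polynomial constraints of bounded degree, when strict at the origin. The other set is arbitrary. Then
$$\max\{N,N^*\}\le c\,\min\{N,N^*\}^k ,$$
where $c$ does not depend on the coefficients of the constraints or on the other set. For $k\ge2$ and $n\ge3k-1$ we construct programs that attain the exponent $k$. Thus dualization changes the number of cones only by a constant factor for a positive definite quadratic objective, whereas in $R^5$ it can already replace order $m^2$ cones by order $m$.

Section 2 defines certificates. Section 3 gives bounds valid for all programs. Section 4 constructs polyhedral cones of linear size inside the cones that define round constraints. Section 5 contains the two main theorems, Section 6 their applications, and Section 7 a discussion of earlier work and of what remains open.

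## 2. Certificates for a Concave Program and Its Dual

Throughout, $n\ge2$, $X^0$ is the polar of a set $X$, and $K^*$ is the cone of linear functionals nonnegative on a cone $K$. Let $D\subset R^n$ be compact and convex with $0\in\operatorname{int}D$. Let $f:R^n\to R$ be continuous and quasiconvex, with bounded sublevel sets and $f(0)=\min f$. Its quasiconjugate is
$$f^H(v)=-\inf\{f(x):\langle x,v\rangle\ge1\}\quad(v\ne0),\qquad f^H(0)=-\infty .$$
The primal–dual pair of [18] is
$$\max\{f(x):x\in D\},\tag{P}$$
$$\min\{f^H(v):v\in R^n\setminus\operatorname{int}D^0\}.\tag{P*}$$

Fix $t\ge\max(\mathrm P)$ and put $C=\{x:f(x)\le t\}$. The halfspace $\{x:\langle x,v\rangle\ge1\}$ misses $C$ exactly when $v\in\operatorname{int}C^0$. Hence
$$\{v:f^H(v)<-t\}=\operatorname{int}C^0.\tag{1}$$
So the bounds $\max(\mathrm P)\le t$ and $\min(\mathrm P^*)\ge-t$ say that $D\subset C$ and $C^0\subset D^0$, respectively. By a *pair* we mean compact convex sets $D\subset C$ with $0\in\operatorname{int}D$. Every pair arises from a program: take for $f$ the Minkowski functional of $C$, and $t=1$.

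**Definition 2.1.** A *certificate* for a pair $(D,C)$ is a finite family of $n$-simplices $S=\operatorname{conv}\{0,p_1,\dots,p_n\}\subset C$ whose cones cover $R^n$ and which satisfy
$$D\cap\operatorname{cone}S\subset S.\tag{2}$$
The set $\operatorname{conv}\{p_1,\dots,p_n\}$ is the *base* of $S$. The least size of a certificate is $N(D,C)$, with value $\infty$ if there is none. We write
$$N=N(D,C),\qquad N^*=N(C^0,D^0).$$

Condition (2) is the deletion test of the conical algorithm for (P). For (P\*) one takes a simplex $S\subset D^0$, whose points off the base are infeasible, and deletes its cone if $f^H\ge-t$ on the rest of the cone. By (1), this is condition (2) for the pair $(C^0,D^0)$.

**Definition 2.2.** A certificate is a *fan* if any two of its cones meet in a common face. It is *radial* if its cones arise by finitely many radial subdivisions from the $n+1$ cones over the facets of a simplex with $0$ in its interior. Here the radial subdivision of $\operatorname{cone}\{p_1,\dots,p_n\}$ through $q=\sum\mu_ap_a\neq0$, where all $\mu_a\ge0$, replaces this cone by those obtained on substituting $q$ for $p_a$, one for each $a$ with $\mu_a>0$.

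Radial certificates are the leaves of conical branch-and-bound trees. Their cones have disjoint interiors but need not form a fan.

**Example 2.1.** A *flag* of a $d$-polytope $Q$ is a chain of faces $F_0\subset\dots\subset F_d=Q$ with $\dim F_i=i$. Suppose $D\subset Q\subset C$. Joining the barycentric subdivision of $\partial Q$ to $0$ gives a fan certificate with one simplex for each flag. The polytope $Q^0$ has equally many flags and lies between $C^0$ and $D^0$. Denote by $\varphi$ the least number of flags of a polytope between $D$ and $C$. If $\varphi$ is finite, both programs thus have fan certificates of size $\varphi$.

## 3. Basic Properties of Certificates

**Lemma 3.1.** *For each simplex $S$ of a certificate for $(D,C)$ there is $u_S\in D^0$ such that $\langle u_S,x\rangle\ge1$ on the base of $S$.*

*Proof.* A point of the base lying in $\operatorname{int}D$ could be moved outward along its ray, contrary to (2). So the base can be separated from $D$. Since $0\in\operatorname{int}D$, the separating hyperplane has the form $\langle u_S,x\rangle=1$. ∎

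**Lemma 3.2.** *A $d$-polytope $Q$ that is a union of $M$ simplices has at most $(d+1)!\,M$ flags.*

*Proof.* Simplices of dimension less than $d$ may be discarded. Given a flag $(F_i)$, choose $b_i$ in the relative interior of $F_i$ and put
$$x_i(s)=b_0+\sum_{j=1}^i s^j(b_j-b_0).$$
For small $s>0$ we have $x_i(s)\in F_i$, and these points span $\operatorname{aff}F_i$.

One of the simplices, say $\sigma$, contains $x_d(s)$ along a sequence $s\downarrow0$. The barycentric coordinates of $x_d(s)$ in $\sigma$ are then nonzero polynomials in $s$ with positive lowest coefficients. Their truncations to degree $i$ are the coordinates of $x_i(s)$. Let $G_i$ be the face of $\sigma$ spanned by the vertices whose polynomial has order at most $i$. For small $s>0$, the point $x_i(s)$ lies in the relative interior of $G_i$. Since $F_i$ is a face of $Q$, we get $G_i\subset F_i$, and so $\operatorname{aff}G_i=\operatorname{aff}F_i$. Thus $(G_i)$ is one of the $(d+1)!$ flags of $\sigma$, and it determines $(F_i)$. ∎

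Let $\nu$ be the least number of points of $C$ whose convex hull contains $D$. Let $\nu^*$ be the same number for the pair $(C^0,D^0)$.

**Theorem 3.1.** *For every pair,*
$$\max\{\nu,\nu^*\}\le n\min\{N,N^*\},\tag{3}$$
$$\max\{N,N^*\}\le\varphi\le2(n+1)!\,\nu^{\lfloor n/2\rfloor}.\tag{4}$$

*Proof.* Take a smallest certificate for $(D,C)$, if there is one. The vertices of its bases positively span $R^n$. Their convex hull therefore contains $0$, and hence $D$. So $\nu\le nN$.

Suppose that $\langle u_S,x\rangle\le1$ for all $S$. Write $x=\sum\mu_ap_a$ in a cone of the certificate. Lemma 3.1 gives $\sum\mu_a\le1$, whence $x\in C$. Taking polars, we obtain $C^0\subset\operatorname{conv}\{u_S\}$, so $\nu^*\le N$. Interchanging the two pairs completes the proof of (3).

The first inequality in (4) is Example 2.1. For the second, take a polytope with $\nu$ vertices between $D$ and $C$, and triangulate its boundary without new vertices. By the upper bound theorem [17], a triangulated $(n-1)$-sphere with $\nu$ vertices has at most $2\nu^{\lfloor n/2\rfloor}$ facets. Join these to $0$ and apply Lemma 3.2. ∎

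Fans can be dualized at a much smaller cost.

**Theorem 3.2.** *If $(D,C)$ has a fan certificate of size $M$, then $N^*\le n!\,M$.*

*Proof.* Extend all generators to $\partial C$. The bases then form a simplicial complex $\Sigma$ that meets each ray from $0$ once. For each face $\tau$ of $\Sigma$, Lemma 3.1 gives $u_\tau\in D^0$ with $\langle u_\tau,p\rangle\ge1$ for all $p\in\tau$.

For $x\in\Sigma$, let $\lambda_p(x)$ be its barycentric coordinates and put $\theta(x)=\frac12\max_p\lambda_p(x)$. Let $\tau(x,s)$ be the face spanned by the vertices $p$ with $\lambda_p(x)>s$. Define continuous maps
$$\Psi(x)=\sum_p\max\{\lambda_p(x)-\theta(x),0\}\,p,\qquad \Phi(x)=\int_0^{\theta(x)}u_{\tau(x,s)}\,ds .$$
Every vertex occurring in $\Psi(x)$ belongs to every face occurring in $\Phi(x)$. Hence $\langle\Phi(x),\Psi(x)\rangle>0$. Also, $\Psi(x)$ and $x$ are nonzero points of one simplicial cone. So the segments $[\Phi(x),\Psi(x)]$ and $[\Psi(x),x]$ avoid $0$, and $\Phi$ is homotopic in $R^n\setminus\{0\}$ to the inclusion of $\Sigma$. Its image therefore meets every open ray from $0$.

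To each of the $n!\,M$ maximal chains $\{p\}=\tau_1\subset\dots\subset\tau_n$ of faces attach
$$S'=\operatorname{conv}\{0,u_{\tau_1},\dots,u_{\tau_n}\}\subset D^0 .$$
The cones of these sets contain the image of $\Phi$, so they cover $R^n$. They still do after the degenerate ones are discarded. If $v=\sum\mu_iu_{\tau_i}\in C^0$ with all $\mu_i\ge0$, then $\sum\mu_i\le\langle v,p\rangle\le1$, so $v\in S'$. ∎

## 4. Round Constraints and Polyhedral Cones of Linear Size

For a differentiable convex function $g$ put
$$\Delta(z,x)=g(x)-g(z)-\langle\nabla g(z),x-z\rangle .$$

**Definition 4.1.** A function $g:R^d\to R$ is *$A$-engulfing* if it is differentiable and strictly convex, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, and
$$\Delta(x,y)\le A\max\{\Delta(z,x),\Delta(z,y)\}\qquad\forall x,y,z.\tag{5}$$
Let $K_g\subset R^{d+2}$ be the convex cone generated by $e=(0,0,1)$ and all points $\hat u=(u,1,g(u))$. It is closed and pointed. A *round constraint* on $x\in R^n$, with constant $A$, is a condition $L(x)\in K_g$, where $g$ is $A$-engulfing, $1\le d\le n$, $L$ is affine, and $L(0)\in\operatorname{int}K_g$.

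In particular, if $g$ is $A$-engulfing on $R^n$ and $g(0)<t$, then $g(x)\le t$ is a round constraint, with $L(x)=(x,1,t)$.

**Example 4.1.** A strictly convex polynomial of degree at most $q$ is $(1+q^2)$-engulfing. It grows superlinearly on every ray, and hence uniformly by convexity. Let $M$ be the maximum in (5). The polynomial $\psi(s)=\Delta(z,x+s(y-x))$ maps $[0,1]$ into $[0,M]$. Markov's inequality, applied to $\psi-M/2$, gives $|\psi'(0)|\le q^2M$. So
$$\Delta(x,y)=\psi(1)-\psi(0)-\psi'(0)\le(1+q^2)M.$$

**Example 4.2.** A $\mu$-strongly convex function with $\beta$-Lipschitz gradient is $(4\beta/\mu)$-engulfing, because $\frac\mu2\|x-z\|^2\le\Delta(z,x)\le\frac\beta2\|x-z\|^2$.

**Example 4.3.** A second-order cone constraint $\|Bx+b\|\le s(x)$, with $s$ affine and $\|b\|<s(0)$, is round with constant $4$. After an isometry we may write $Bx+b=(u,u')\in R^n\times R$. The constraint then reads $(u,s-u',s+u')\in K_g$ with $g=\|\cdot\|^2$.

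**Lemma 4.1.** *If $g$ is $A$-engulfing, then its Fenchel conjugate $g^*$ is $A^2$-engulfing, and $K_g^*$ is linearly isomorphic to $K_{g^*}$.*

*Proof.* The function $g^*$ is finite, differentiable, strictly convex and superlinear, and $\nabla g$ is a bijection [16, Section 26]. The expression $\Delta^*$ formed with $g^*$ satisfies $\Delta^*(\nabla g(x),\nabla g(y))=\Delta(y,x)$. Taking $y=z$ in (5) gives
$$\Delta(x,z)\le A\Delta(z,x).\tag{6}$$
Combining (5) and (6) proves (5) for $g^*$ with constant $A^2$. Finally, the definition of $g^*$ shows that $(w,\lambda,z)\mapsto(-w,z,\lambda)$ maps $K_{g^*}$ onto $K_g^*$. ∎

**Theorem 4.1.** *Let $g$ be $A$-engulfing on $R^d$. Any $m\ge1$ points of $K_g$ lie in a convex polyhedral cone $\Gamma\subset K_g$ that is a union of at most $c(d,A)\,m$ full-dimensional simplicial cones.*

We first introduce a metric and prove two lemmas. In the rest of this section, a number is called *bounded* if it is bounded in terms of $d$ and $A$.

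Choose $\alpha=\alpha(A)\in(0,1]$ with $A^\alpha\le2$, and put $\sigma(x,y)=\max\{\Delta(x,y),\Delta(y,x)\}^\alpha$. This symmetric function vanishes only for $x=y$, and satisfies $\sigma(x,y)\le2\max\{\sigma(x,z),\sigma(z,y)\}$. For any such function, Frink's lemma [10] gives a metric $\rho$ with $\sigma/4\le\rho\le\sigma$. By (6),
$$\tfrac14\Delta(x,y)^\alpha\le\rho(x,y)\le2\Delta(x,y)^\alpha .\tag{7}$$
Distances, diameters and closed balls $B(z,r)$ now refer to $\rho$.

Let $\lambda\ge1$. By convexity, the set $\{\Delta(z,\cdot)<\lambda s\}$ lies in the $\lambda$-fold dilate about $z$ of the bounded open set $\{\Delta(z,\cdot)<s\}$. By (7), doubling the radius of a ball thus multiplies its Lebesgue measure by a bounded factor. Comparing volumes gives the *packing property*: a ball of radius $\lambda r$ contains at most $c(d,A,\lambda)$ points at mutual distances at least $r$. Consequently it is covered by that many balls of radius $r$.

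**Lemma 4.2.** *Let an affine function $\ell$ agree with $g$ at $w$ and $w'$, and let $0<r\le\rho(w,w')/16$. Then there is $z\in B(w,8r)$ such that $g(x)<\ell(x)$ whenever $\rho(z,x)<r$.*

*Proof.* Let $\ell_0$ be the affine function tangent to $g$ at $w$, and put $\ell_s=(1-s)\ell_0+s\ell$. Let $\ell_s-g$ attain its maximum $M_s$ at $z_s$. Then
$$\ell_s-g=M_s-\Delta(z_s,\cdot),\qquad \Delta(z_s,w)=M_s .$$
The function $s\mapsto M_s$ is finite and convex on $R$, hence continuous, and $M_0=0$. We also have $\Delta(z_1,w')=M_1$, so (5) and (7) give $\rho(w,w')\le4M_1^\alpha$. Therefore $M_s^\alpha=4r$ for some $s\in(0,1]$.

Take $z=z_s$. By (7), $\rho(z,w)\le8r$. If $\rho(z,x)<r$, then $\Delta(z,x)<M_s$, and so
$$g(x)<\ell_s(x)\le(1-s)g(x)+s\ell(x).\qquad∎$$

The *greedy order* $y_1,y_2,\dots$ of a finite set $Y$ starts anywhere and takes as $y_i$ a point farthest from $\{y_1,\dots,y_{i-1}\}$. We call this distance $r_i$ the *radius* of $y_i$, and put $r_1=\infty$. The radii are nonincreasing.

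**Lemma 4.3.** *If $F\subset Y$ has diameter $\Lambda>0$, then there is $i\ge2$ with $\Lambda/3\le r_i\le2\Lambda$ and $F\subset B(y_i,4r_i)$.*

*Proof.* Every point of $Y$ is at distance less than $\Lambda/3$ from a point of radius at least $\Lambda/3$. Apply this to two points of $F$ at distance $\Lambda$. We obtain two distinct points $y_a,y_i$, say with $a<i$. Then $\Lambda/3\le r_i\le\rho(y_a,y_i)\le2\Lambda$, and $F\subset B(y_i,4\Lambda/3)$. ∎

*Proof of Theorem 4.1.* Each given point lies in $\operatorname{cone}\{e,\hat u\}$ for some $u$. Let $V$ consist of these points $u$ together with $d+1$ affinely independent points. Let $p_1,p_2,\dots$ be its greedy order, with radii $r_i$. For $i\ge2$ define the integer $j_i$ by $2^{j_i}\le r_i<2^{j_i+1}$.

For the finitely many levels $j$ needed, choose sets $X_j\subset R^d$ that are maximal subject to having mutual distances at least $2^j$. Choose them so that $X_j\subset X_{j'}$ for $j'<j$. Every point of $R^d$ is at distance less than $2^j$ from a point of $X_j$. Put
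$$G_1=\varnothing,\qquad G_i=X_{j_i}\cap B(p_i,26r_i)\quad(i\ge2),\qquad W=V\cup\bigcup_iG_i .$$
By packing, each $|G_i|$ is bounded. So $|W|/m$ is bounded.

A *cell* is a set $\{w\in W:\ell(w)=g(w)\}$, where $\ell$ is affine and $\ell\le g$ on $W$. Call $w\in W$ *$\delta$-exposed* if some cell contains both $w$ and a point at distance at least $\delta$ from $w$.

*Step 1. If $w$ is $\delta$-exposed and $r_l\le\delta/16$, then*
$$\rho(w,p_l)>17r_l .\tag{8}$$
Apply Lemma 4.2, with $r=r_l$, to the function $\ell$ defining the cell. There is $x\in X_{j_l}$ with $\rho(z,x)<r_l$. It satisfies $g(x)<\ell(x)$, so $x\notin W$. But $\rho(w,x)\le9r_l$, so the failure of (8) would put $x$ in $G_l$.

*Step 2. A set $E$ of $\delta$-exposed points with diameter at most $\varepsilon=\delta/96$ has bounded size.*

Consider first the points of $E$ that lie in some $G_i$ with $r_i\ge\varepsilon/26$. Since the sets $X_j$ are nested, their mutual distances are at least $\varepsilon/52$. Their number is therefore bounded.

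To every other $w\in E$ assign an *anchor* $p_i$ such that $w\in\{p_i\}\cup G_i$. Then $\rho(w,p_i)\le\varepsilon$. It suffices to bound the number of anchors. They form a set of diameter $\Lambda\le3\varepsilon$, and we may assume $\Lambda>0$. By Lemma 4.3 they lie in a ball $B(p_l,4r_l)$ with
$$\Lambda/3\le r_l\le6\varepsilon=\delta/16 .$$
By (8), a point $w$ with anchor $p_i$ satisfies $\rho(w,p_i)>13r_l$. Hence $w\in G_i$ and $26r_i>13r_l$, which gives $r_i>\Lambda/6$. By the definition of the radii, distinct anchors are then more than $\Lambda/6$ apart. Packing bounds their number.

*Step 3. The number of subsets of $W$ contained in a cell is at most a bounded multiple of $m$.*

Let $w_1,w_2,\dots$ be the greedy order of $W$, with radii $s_i$. For $i\ge2$, let $E_i$ be the set of $(s_i/4)$-exposed points in $B(w_i,4s_i)$. By Step 2 and packing, $|E_i|$ is bounded. Every point of a cell of diameter $\Lambda>0$ is $(\Lambda/2)$-exposed. So, by Lemma 4.3, every cell with at least two points is contained in some $E_i$. This proves the claim.

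Now let $\Gamma$ be the cone generated by $e$ and the points $\hat w$, $w\in W$. It is full-dimensional, lies in $K_g$, and contains the given points. For $(x,1,z)\in\Gamma$, consider the linear program
$$\min\Big\{\sum_{w\in W}\lambda_wg(w):\ \sum_{w\in W}\lambda_w(w,1)=(x,1),\ \lambda\ge0\Big\}.$$
Its value is at most $z$. The support $T$ of a basic optimal solution is affinely independent, and by complementary slackness it is contained in a cell. Thus $(x,1,z)$ lies in the simplicial cone generated by $e$ and the points $\hat w$, $w\in T$. These cones cover $\Gamma$, and Step 3 bounds their number. Those of lower dimension can be discarded. ∎

## 5. Relationship between the Primal and the Dual Numbers of Cones

**Theorem 5.1.** *Let $(D,C)$ be a pair in $R^n$. Suppose that at least one of $D$ and $C$ is the solution set of $k\ge1$ round constraints with constant $A$ and $h\ge0$ linear inequalities. Then*
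$$\max\{N,N^*\}\le\varphi\le c(n,k,h,A)\,\min\{N,N^*\}^k .$$

*Proof.* We may assume that the minimum is finite. Write the constraints as $L_i(x)\in K_{g_i}$ and $\langle a_j,x\rangle\le1$. We shall find a number $m\le n\min\{N,N^*\}$ and convex polyhedral cones $\Gamma_i$, each a union of at most $cm$ full-dimensional simplicial cones, such that
$$Q=\{x:L_i(x)\in\Gamma_i\ (i\le k),\ \langle a_j,x\rangle\le1\ (j\le h)\}$$
lies between $D$ and $C$. This suffices. Indeed, $Q$ is then a union of at most $(cm)^k$ polytopes, each defined by at most $k(n+2)+h$ inequalities. Each of these is a union of a number of simplices bounded in terms of $n,k,h$. Lemma 3.2 and (4) give the assertion.

*Suppose that the constraints describe $C$.* Put $m=\nu$, which is admissible by (3). Take a set $V\subset C$ of $m$ points with $D\subset\operatorname{conv}V$. Theorem 4.1 gives cones $\Gamma_i$ with $L_i(V)\subset\Gamma_i\subset K_{g_i}$. Then $V\subset Q\subset C$, and so $D\subset Q$.

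*Suppose that the constraints describe $D$.* Put $m=\nu^*$, and take a set $U\subset D^0$ of $m$ points with $C^0\subset\operatorname{conv}U$. The origin satisfies all constraints strictly. So Lagrange duality gives, for each $u\in U$, multipliers $\eta_{ui}\in K_{g_i}^*$ and $\beta_{uj}\ge0$ with
$$\langle u,x\rangle+\sum_i\langle\eta_{ui},L_i(x)\rangle+\sum_j\beta_{uj}(1-\langle a_j,x\rangle)\le1\qquad\forall x\in R^n.\tag{9}$$
By Lemma 4.1 and Theorem 4.1, the points $\eta_{ui}$, $u\in U$, lie in a pointed convex cone $\Theta_i\subset K_{g_i}^*$ that is a union of $O(m)$ full-dimensional simplicial cones.

Put $\Gamma_i=\Theta_i^*$. By Lemma 3.2, a compact cross-section of $\Theta_i$ has $O(m)$ flags. The same is then true of $\Gamma_i$, and barycentric subdivision divides $\Gamma_i$ into $O(m)$ simplicial cones. Since $\Gamma_i\supset K_{g_i}$, we have $D\subset Q$. For $x\in Q$, inequality (9) gives $\langle u,x\rangle\le1$ for all $u\in U$. Hence $x\in C^{00}=C$. ∎

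The next theorem shows that the exponent $k$ is attained. Its upper bound is realized by a branch-and-bound tree, while its lower bound holds for arbitrary covers by simplices.

**Theorem 5.2.** *Let $k\ge2$, $n\ge3k-1$ and $r=(n+1)^4$. There are pairs $(D,C_m)$ in $R^n$, $m=1,2,\dots$, with the following properties.*

(i) *The set $D$ does not depend on $m$. It is described by $k$ second-order cone constraints, strict at the origin, and $n+1-3k$ linear inequalities. The set $C_m$ is a polytope with at most $k(m+1)+n+1$ vertices, and $D$ meets $\partial C_m$.*

(ii) *The pair $(D,C_m)$ has a radial certificate of size at most $kn(m+2)$.*

(iii) *If $0\le\varepsilon\le r^{-2m}$, then at least $(m/(n+1))^k$ simplices contained in $D^0$ are needed to cover $(1+\varepsilon)^{-1}C_m^0$. In particular, $N(C_m^0,D^0)\ge(m/(n+1))^k$.*

*Proof.* (i) Let $e_1,e_2,e_3$ be the unit vectors of $R^3$, and put
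$$K=\{(x,y,z):x,y\ge0,\ z^2\le xy\},$$
$$K_m=\{(x,y,z):x,y\ge0,\ 2z\le r^{-j}x+r^jy\ \ (j=1,\dots,m)\}.$$
Then $K$ is a second-order cone and $K\subset K_m$. The extreme rays of $K_m$ are spanned, in cyclic order, by $-e_3$ and
$$q_0=(0,2/r,1),\qquad q_j=\Big(\frac{2r^{j+1}}{1+r},\frac{2r^{-j}}{1+r},1\Big)\ \ (0<j<m),\qquad q_m=(2r^m,0,1).$$
Put $q_{-1}=e_2$. Triangulating from the boundary ray $e_1$ gives
$$K_m=\operatorname{cone}\{e_1,e_2,-e_3\}\cup\bigcup_{j=0}^m\operatorname{cone}\{e_1,q_{j-1},q_j\}.\tag{10}$$

Let $h=n+1-3k$. Write the points of $R^{n+1}$ as $\xi=((x_i,y_i,z_i)_{i\le k},w)$ with $w\in R^h$. Let $\iota_i(x,y,z)$ be the vector with $x_i=x$, $y_i=y$, $z_1=\dots=z_k=z$, and all other coordinates zero. Let $Z_i$ consist of the $n-2$ signed unit vectors $e_{x_l},e_{y_l},-e_{z_l}$ ($l\ne i$) and $e_{w_1},\dots,e_{w_h}$. Define
$$\hat D=K^k\times R^h_+,\qquad P_i=\iota_i(K_m)+\operatorname{cone}Z_i,\qquad \hat C_m=P_1+\dots+P_k .$$
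If $\xi\in\hat D$ and $z_i=\max_lz_l$, then $\xi-\iota_i(x_i,y_i,z_i)\in\operatorname{cone}Z_i$. Hence
$$\hat D\subset P_1\cup\dots\cup P_k\subset\hat C_m.\tag{11}$$
Each $P_i$ involves only one copy of $K_m$. This is the reason the primal certificate will be small.

Let $o\in\operatorname{int}\hat D$ have all its blocks equal to $\bar o=(2,2,-1)$, and $w=(1,\dots,1)$. Put
$$\omega(\xi)=\sum_i(x_i+y_i)+\sum_jw_j-\frac1{kr}\sum_iz_i .$$
Since $2z\le r(x+y)$ on $K_m$, the functional $\omega$ is positive on $\hat C_m\setminus\{0\}$. Identify the hyperplane $\{\omega=\omega(o)\}$ with $R^n$, taking $o$ as the origin. Let $D$ and $C_m$ be the sections of $\hat D$ and $\hat C_m$ by this hyperplane.

The cone $\hat C_m$ is generated by the vectors $\iota_i(q_j)$, $0\le j\le m$, and by $n+1$ signed unit vectors. The vector $e_{x_1}\in\hat D$ lies on the supporting hyperplane $y_1=0$ of $\hat C_m$. This proves (i).

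(ii) We represent points of $C_m$ by nonzero vectors of $\hat C_m$. A simplex $\operatorname{conv}\{0,p_1,\dots,p_n\}$ is then represented by $\operatorname{cone}\{o,p_1,\dots,p_n\}$. Suppose that
$$q+\lambda o=\sum_a\mu_ap_a,\qquad\lambda\ge0,\quad\mu_a\ge0 .\tag{12}$$
Then the cone with generators $p_a$ can be subdivided radially through $q$, and the new simplices cover $\operatorname{cone}\{o,q,p_1,\dots,p_n\}$. To see this, take a nonnegative combination of these vectors, and exchange a multiple of the right side of (12) for the left side until the coefficient of some $p_a$ with $\mu_a>0$ vanishes.

Start with the cones over the facets of the simplex $\{x,y,w\ge0,\ z\le0\}$, which has $o$ in its interior. Subdivide through $-\sum_le_{z_l}$ each cone having all the vectors $-e_{z_l}$ among its generators. The resulting partition consists of $k$ families. The generators of a cone in family $i$ are obtained from
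$$\{\iota_i(e_1),\iota_i(e_2),\iota_i(-e_3)\}\cup Z_i\tag{13}$$
by omitting one vector that is not of the form $-e_{z_l}$. So each family has $n+2-k\le n$ cones. The vector $o$ is a positive combination of the vectors that may be omitted. Hence the simplices of family $i$ cover the cone generated by (13).

Fix $i$ and proceed for $j=0,\dots,m$. At the start of step $j$, family $i$ contains the cone with generators $\iota_i(e_1),\iota_i(q_{j-1})$ and $Z_i$. We have
$$q_j+\lambda\bar o=\mu e_1+\mu'q_{j-1}\qquad\text{with }\lambda,\mu,\mu'>0 .$$
For $j=0$, take $\lambda=1$. For $j\ge1$, write $q_j=(a_j,b_j,1)$, where $a_j$ increases and $b_j$ decreases strictly with $j$, and take
$$\lambda=\frac{b_{j-1}-b_j}{2+b_{j-1}},\qquad\mu'=1-\lambda,\qquad\mu=a_j+2\lambda-\mu'a_{j-1}.$$
Since $o-\iota_i(\bar o)\in\operatorname{cone}Z_i$, we obtain a relation (12) with $q=\iota_i(q_j)$. Subdivide the cone through this vector. This adds at most $n-1$ cones and produces the cone needed at the next step. The new simplices cover the old simplex, and also $\iota_i(\operatorname{cone}\{e_1,q_{j-1},q_j\})+\operatorname{cone}Z_i$.

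At the end, family $i$ has at most $n(m+2)$ simplices, and by (10) they cover $P_i$. All the simplices lie in $C_m$, and by (11) they cover $D$. A point of $D$ interior to one of the cones lies in no other cone, so it belongs to the simplex of that cone. Taking closures gives (2).

(iii) Identify $v\in R^n$ with the linear functional on $R^{n+1}$ that equals $1-\langle v,\cdot\rangle$ on our hyperplane. Then $D^0$ and $C_m^0$ are the sections of $\hat D^*$ and $\hat C_m^*$ by $\{\eta:\eta(o)=1\}$, and the origin is $\omega/\omega(o)$. For $J=(j_1,\dots,j_k)\in\{1,\dots,m\}^k$ put
$$\eta_J(\xi)=\sum_i\Big(r^{-j_i}x_i+r^{j_i}y_i-\frac2kz_i\Big).$$
This functional is nonnegative on every $\iota_i(K_m)$ and on every $Z_i$. So $v_J=\eta_J/\eta_J(o)$ belongs to $C_m^0$.

We have $\eta_J(o)\le4kr^m$ and $\omega(o)\ge4k$. The point $(1+\varepsilon)^{-1}v_J$ of $R^n$ is therefore represented by a positive multiple of $\eta_J+\theta\omega$, where
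$$0\le\theta=\varepsilon\,\eta_J(o)/\omega(o)\le r^{-m}.$$
In $\eta_J+\theta\omega$, the coefficients of $x_i$ and $y_i$ are at most $2r^{-j_i}$ and $2r^{j_i}$, and the coefficient of $-z_i$ is at least $2/k$.

Consider a simplex in $D^0$ with vertices $\zeta_0,\dots,\zeta_n$, repetitions allowed. Let $\alpha_{ai},\beta_{ai},\gamma_{ai}$ be the coefficients of $x_i,y_i,-z_i$ in $\zeta_a$. Since $\zeta_a\in\hat D^*$,
$$\alpha_{ai}\ge0,\qquad\beta_{ai}\ge0,\qquad\gamma_{ai}^2\le4\alpha_{ai}\beta_{ai}.\tag{14}$$
Suppose that the simplex contains $(1+\varepsilon)^{-1}v_J$. Then $\eta_J+\theta\omega=\sum\mu_a\zeta_a$ with $\mu_a\ge0$. For each $i$ there is an $a$ with $\mu_a\gamma_{ai}\ge2/(k(n+1))$. For this $a$ and for $j=j_i$,
$$\gamma_{ai}>0,\qquad\alpha_{ai}\le k(n+1)r^{-j}\gamma_{ai},\qquad\beta_{ai}\le k(n+1)r^{j}\gamma_{ai}.\tag{15}$$
Given $a$ and $i$, conditions (15) hold for at most one $j$. For if they held for two values $j<j'$, then (14) would give
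$$1\le4k^2(n+1)^2r^{j-j'}\le\frac{4k^2}{(n+1)^2}\le\frac49 .$$
So each $j_i$ has at most $n+1$ possible values. The simplex thus serves at most $(n+1)^k$ of the $m^k$ indices $J$. ∎

## 6. Applications

**Application 6.1.** Let $f$ be a strictly convex polynomial of degree at most $q$. By Example 4.1, Theorem 5.1 applies with $k=1$. Hence
$$c^{-1}N\le N^*\le cN,\qquad c=c(n,q),$$
for every $D$ and every $t\ge\max(\mathrm P)$. The proof shows that both numbers are comparable to $\nu$, and that both are attained by fans up to a constant factor. This covers the quadratic problems in Applications 6.1 and 6.2 of [18]. The comparison of $N$ with $N^*$ also holds for an arbitrary $f$ as in Section 2 when $D$ is a sublevel set of such a polynomial.

**Application 6.2.** With the sets of Theorem 5.2, consider the concave program
$$\max\Big\{\max_{x\in D}\langle x,v\rangle:\ v\in C_m^0\Big\}.\tag{16}$$
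Its objective is a fixed convex function, its feasible set is a polytope with $O(m)$ facets, and its optimal value is $1$. Its pair at this level is $(C_m^0,D^0)$. So (16) needs at least $(m/(n+1))^k$ cones, even with tolerance $r^{-2m}$. Its reverse convex dual is certified exactly by a branch-and-bound tree with at most $kn(m+2)$ leaves. Maximizing the Minkowski functional of $C_m$ over $D$ gives an example in the opposite direction.

**Application 6.3.** Let $\kappa_n$ be the infimum of the exponents $\kappa$ for which some bound $N^*\le cN^\kappa$ holds for all pairs in $R^n$. Theorem 3.1 shows that $N$ and $N^*$ agree up to a constant factor for $n\le3$. Theorems 3.1 and 5.2 give
$$\lfloor(n+1)/3\rfloor\le\kappa_n\le\lfloor n/2\rfloor\qquad(n\ge5).$$
In particular, $\kappa_5=2$.

**Application 6.4.** By Theorems 3.2 and 5.2, every fan certificate for $(D,C_m)$ has at least $(m/(n+1))^k/n!$ cones, although a radial certificate with $O(m)$ cones exists. So an algorithm that keeps its partition face-to-face may need order $M^k$ cones where an unrestricted branch-and-bound tree needs $M$.

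## 7. Discussion

The closest result known to us is due to Arya and Mount [2], who build on work of Faifman [9]. Let $D\subset\operatorname{int}C$, and cover $D$ by balls of a given radius, at most $1$, in the Hilbert metric of $C$. They prove that the number of balls needed agrees with the corresponding number for $(C^0,D^0)$ up to a factor $c^n$. A simplex inscribed in $C$ may have arbitrarily large Hilbert diameter, so their theorem does not give a constant-factor comparison of $N$ and $N^*$. Theorem 5.2, with $\varepsilon>0$, shows that its analogue for simplices is false for $n\ge5$. Lower bounds on the size of branch-and-bound proofs are an established subject in integer programming (see, e.g., Dey, Dubey, and Molinaro [7]).

For $g=\|\cdot\|^2$, Theorem 4.1 is essentially the theorem of Bern, Eppstein, and Gilbert [3] that $m$ points have a superset whose Delaunay triangulation has size $O(m)$; see also Miller, Phillips, and Sheehy [15]. The idea of shielding clusters by a few extra points comes from that work. We extend it to the Bregman–Delaunay subdivisions [5] of engulfing functions, with a constant that is uniform over polynomials of given degree. The engulfing property and its quasi-metric come from the theory of the Monge–Ampère equation [1, 12]. Related estimates for convex polynomials appear in [6], and the greedy order is due to Gonzalez [11].

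The use of chains of faces in Theorem 3.2 follows Dowker [8]. Lemma 3.2 is elementary and is close to the treatment of flag simplices in [4]. The set $\hat D$ in Theorem 5.2 was suggested by the familiar join of $k$ polygons with $m$ sides, which has $O(m)$ vertices and facets but order $m^k$ faces. That polytope alone gives no gap: if $D=C$ is a polytope, then $N$ and $N^*$ agree within a factor $(n+1)!$, by Example 2.1 and Lemma 3.2. The gap comes from the inclusion (11).

Our results concern the existence of small certificates and say nothing about the cost of finding them. The data in Theorem 5.2 have $O(m)$ digits, and its lower bound is proved only for tolerances up to $r^{-2m}$. We have not determined $\kappa_n$ for $n=4$ or for $n\ge6$. Nor do we know whether the exponent $k\ge2$ can be attained when all $k$ round constraints are convex quadratic inequalities.
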